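# The sequential anti-submarine game with a memoryless intruder needs exponential time on a fixed grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how efficiently the sequential anti-submarine warfare (ASW) game of Laan et al. can be solved. In this game, an agent randomizes over the routes of a frigate, and an intruder chooses each move from the time, its own cell and the frigate's current cell. We construct one three-row grid, with a single frigate confined to a U-shaped lane, on which only the time horizon $T$ and the intruder's time-dependent permitted moves vary. On this grid, the game in which the route is announced is solvable in polynomial time. We first show that deciding the value of the sequential game is EXP-complete. Enumeration takes time $2^{O(T)}$, and for some $c>0$ no deterministic algorithm finds the value, even to within $2^{-T-2}$, in time $O(2^{cT})$. This bound needs no unproved assumption. Second, for every $\varepsilon\in(0,1/2)$, it is NP-hard on the same grid to distinguish a value of at least $1-\varepsilon$ from a value of at most $\varepsilon$. Finally, we show that the linear relaxation proposed for the game can have value 0 while the game has a value arbitrarily close to 1.

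**Keywords**

Anti-submarine warfare, search games, computational complexity, lower bounds

## 1. Introduction

A frigate that protects a high-value unit (HVU) can be observed by the submarine that it is searching for. It can nevertheless keep its future course uncertain by choosing a route at random. This paper concerns the computational cost of planning such a randomization.

Laan et al. [1] extend the static model of Brown et al. [2] to two games with time-dependent strategies. In the first, the submarine (intruder) knows the frigate's complete route. They prove that this game is NP-hard, using networks with a growing number of cells. In the second, the sequential game, the defender (agent) randomizes over routes and the intruder reacts to the frigate's current cell. For this game they give a linear program (LP) of exponential size, and they ask for efficient methods for large instances.

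We show that, in the worst case, no deterministic algorithm improves on enumeration by more than a constant factor in the exponent (Theorem 1). Unless P = NP, no polynomial-time algorithm approximates the value within a constant factor, or within a constant additive error below 1/2 (Theorem 2). Both results hold on a single, sufficiently long grid with three rows. There is one frigate, which is confined to a lane, is twice as fast as the intruder, and detects only in its own cell. The instance is encoded in the time-dependent movement restrictions on the intruder that the model of [1] permits. As in the formulation in [1], the intruder does not remember earlier observations, and our proofs depend on this.

Several complexity results are known for related games. Černý et al. [3] show that route games in which neither player observes the other are solvable in polynomial time for additive payoffs, and are NP-hard for binary payoffs. For partial-information games in which both players are memoryless, Bose et al. [4] show that approximating the lower value to exponential precision is $\mathrm{NP}^{\mathrm{NP}}$-complete. Zhang and Sandholm [5] use games defined by finite automata to prove exponential lower bounds for one method, the double oracle algorithm. EXP-hardness is known when payoffs are computed by arbitrary circuits or polynomial-time referees [6–8]. In our setting, the number of cells is constant, the payoff is additive, there are no chance moves, and the intruder sees the entire current position.

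Our main step is to show that the agent can make this position uninformative by encrypting it. The construction adapts ideas from randomized branching programs [9] and circuits protected against probing [10]. Letting opponents check each other in secret is an idea from competing-prover systems [8, 11]. We also use the interactive proofs of Goldwasser et al. [12] and the PCP theorem [13, 14].

Section 2 describes the game and gives upper bounds. Section 3 develops a method for constructing instances. Section 4 contains the two lower bounds and a comparison with the LP of [1], and Section 5 concludes.

## 2. Sequential game on a fixed area

### 2.1 Model description

We use the model of [1, Section 3] with one frigate and no helicopters. There are $N$ cells, and the times are $t=0,\dots,T$. A *route* is a sequence $s=(s_0,\dots,s_T)$ of cells with $B^F_{s_ts_{t+1}}=1$ for all $t<T$, where $B^F$ gives the frigate's permitted moves. The agent chooses a probability distribution $q$ on the set $S$ of routes.

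The intruder may move from $i$ to $j$ at time $t$ if $B^I_{ijt}=1$. A *rule* $\sigma$ assigns a permitted move to every triple $(i,k,t)$, where $k$ is the frigate's cell. Rules correspond to the binary variables $x^I_{ijkt}$ of [1]. From the start cell $i_0$, the intruder follows the path $i_{t+1}=\sigma(i_t,s_t,t)$. We consider only instances in which every permitted path reaches the target cell at time $T$ and not before.

Let $D^F_{ik}$ be the detection rate in cell $i$ when the frigate is in cell $k$. The total detection rate and the game value are

$$
f(s,\sigma)=\sum_{t=0}^T D^F_{i_ts_t},\qquad V=\max_q\min_\sigma\sum_{s\in S}q_s f(s,\sigma).
$$

Allowing the intruder to randomize over rules does not change $V$.

### 2.2 The area

The area $G_L$ is the grid $\{0,\dots,L\}\times\{-1,0,1\}$ with the following data.

- The frigate's *lane* is the U-shaped path formed by the two outer rows and the cell $(L,0)$. In each time step, the frigate may wait or move to an adjacent cell of the lane. It may start anywhere on the lane.
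- The detection rate is $D^F_{ik}=1/2$ if $i=k$, and 0 otherwise.
- The intruder starts in $(2,0)$, and the HVU is in $(0,0)$.
- Time is divided into *periods* of two steps. The intruder can move only between periods, and only to an adjacent cell.

An instance on $G_L$ consists of $T$ and $B^I$, so for fixed $L$ its length is $\Theta(T)$.

**Proposition 1.** *Fix $L$. On $G_L$, the sequential game can be solved in time $2^{O(T)}$. The game in which the intruder knows the complete route can be solved in time polynomial in $T$.*

*Proof.* The sequential game is a matrix game with at most $N^{T+1}$ routes and $N^{N^2T}$ rules, so linear programming gives the first claim.

For the second, consider a route up to time $t$. Record $s_t$ and, for each cell, the least total rate with which the intruder can be there at time $t$ (possibly $\infty$). There are at most $N(T+3)^N$ records. The next record is determined by the current record, $t$ and $s_{t+1}$. Dynamic programming therefore finds a route that maximizes the entry of the target cell at time $T$. ∎

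## 3. Construction of the instances

We first describe a game by a program with few states, and then translate this program into an instance on $G_L$. All constructions in this section take polynomial time.

### 3.1 Games defined by programs

A *program* has a finite state set $Z$, an initial state $z_0$, steps $\ell=1,\dots,m$, and an integer payoff function $g$ on $Z$. Each step has an owner (the agent, the intruder or chance) and a map $\delta_\ell:Z\times\{0,1\}\to Z$. The owner supplies a bit $b$, and the state becomes $z_\ell=\delta_\ell(z_{\ell-1},b)$. Chance bits are independent and uniform. The agent receives $g(z_m)$.

We call $|Z|$ the *width* and $m$ the *length*. A program is *simple* if it has no chance steps and its payoffs lie in $\{0,1\}$. We consider two matrix games, both in mixed strategies.

- In the *blind game*, both players choose all their bits in advance. Its value is $v_B$.
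- In the *open game* of a simple program, the agent chooses its bits in advance, and the intruder chooses a function $Z\to\{0,1\}$ for each of its steps. Its value is $v_O$.

A program can toss a coin with success probability $j/2^d$, where $0\le j\le 2^d$. It reads $d$ chance bits and compares the number that they form with $j$, one digit at a time. This multiplies the width by at most three.

**Lemma 1.** *Consider a program of width $w$ and length $m$, with blind value $v$ and payoffs in $[-P,P]$, where $P$ is a power of two. There is a simple program of width $O(w)$ and length $O(m+\log P)$ with blind value $3/4+v/(4P)$.*

*Proof.* Append a coin with success probability $(3P+g(z_m))/(4P)$, and use its result as the payoff. Then replace every chance bit by the exclusive or of one new bit from each player. This is a jointly controlled lottery [15]. If either player draws its new bits independently and uniformly, the results are independent and uniform, whatever sequence the opponent has chosen. Each player can therefore keep its guarantee. ∎

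### 3.2 Hiding the state from the intruder

We let the agent encrypt the state with two keys, which are renewed after every step. The program stores one of the two, selected by the intruder. One key reveals nothing about the state, but it suffices to expose an agent that misreports its keys.

**Lemma 2.** *For every simple program $\Pi$ of width $w\ge2$ and length $m$, there is a simple program $\Pi'$ of width $O(w^6)$ and length $O(m\log w)$ such that*

$$
v_B(\Pi)\le v_O(\Pi')\le\max\{v_B(\Pi),1/2\}.
$$

*Proof.* Add unused states so that $Z=\{0,1\}^d$. A state of $\Pi'$ consists of a bit $c$, words $h,p\in Z$, an error flag, and a workspace of $4d+1$ bits. Initially $h=z_0$ and all other components are zero.

In the first step, the intruder chooses $c$. Then there is one round for each step $\ell$ of $\Pi$:

1. The owner of step $\ell$ supplies a bit $b$ to the workspace.
2. The agent supplies *old keys* $\rho^0,\rho^1\in Z$ and *new keys* $\kappa^0,\kappa^1\in Z$.
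3. On reading the last of these bits, the program sets the error flag if $\rho^c\ne p$. It then performs the update
$$
h\leftarrow\delta_\ell(h\oplus\rho^0\oplus\rho^1,b)\oplus\kappa^0\oplus\kappa^1,\qquad p\leftarrow\kappa^c,
$$
and clears the workspace.

In round $m$, the new keys are treated as zero. The payoff is 0 if the error flag has been set, and $g(h)$ otherwise.

Call an agent's sequence *consistent* if its old keys are zero in round 1 and equal the preceding new keys in every later round. For such a sequence, induction shows that the flag is never set and that, after round $\ell$,

$$
h_\ell=z_\ell\oplus\kappa_\ell^0\oplus\kappa_\ell^1,\qquad p_\ell=\kappa_\ell^c. \tag{1}
$$

Here $z_\ell$ is the state of $\Pi$ on the bits supplied in item 1. In particular, the payoff equals that of $\Pi$.

For the upper bound, let the intruder use any mixed strategy of the blind game and choose $c$ independently and uniformly. A consistent sequence obtains the same expected payoff as in $\Pi$. An inconsistent sequence sets the flag for at least one value of $c$, so it obtains at most $1/2$. An optimal blind strategy thus gives the bound.

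For the lower bound, let the agent draw its bits $a$ for $\Pi$ from an optimal blind strategy. It plays consistently, with independent uniform new keys. Fix a pure open strategy of the intruder; this fixes $c$.

For $1\le\ell<m$, condition on $a$ and the keys of rounds before $\ell$. This determines $z_\ell$ and all earlier pairs $(h,p)$. By (1), the pair $(h_\ell,p_\ell)$ is still uniform on $Z^2$, because $(\kappa^0,\kappa^1)\mapsto(\kappa^0\oplus\kappa^1,\kappa^c)$ is a bijection. Hence the whole sequence of these pairs is independent of $a$.

When the intruder supplies a bit in round $\ell$, the flag and the workspace are zero. Its bit is therefore a function of $\ell$ and $(h_{\ell-1},p_{\ell-1})$. It follows that the intruder's bit sequence is independent of $a$, and the expected payoff is at least $v_B(\Pi)$. ∎

### 3.3 Translation to the grid

We represent the state by the intruder's cell. The frigate supplies a bit by searching one of the outer rows, which forces the intruder into the other.

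**Lemma 3.** *Fix $w$ and $L\ge6w+4$. For every simple program of width at most $w$ and length $m$, there is an instance on $G_L$ with $T=O(m)$ and $V=v_O$. The horizon can be increased by any even number without changing $V$.*

*Proof.* Number the states $1,\dots,w$, with initial state 1, and represent state $z$ by the cell $(2z,0)$. Define the zones

$$
A_0=\{1,\dots,2w\}\times\{1\},\qquad A_1=\{1,\dots,2w\}\times\{-1\}.
$$

Their distance along the lane is $2(L-2w)+2$. Wherever the frigate is, the farther zone is therefore at least $4w+5$ steps away.

*Forced transfers.* Any map from the middle-row cells in columns $1,\dots,2w$ to themselves can be carried out by forced moves in $O(w^2)$ periods. To see this, put a token on each of these cells, labeled with its destination. Sort the tokens by exchanges of neighbors, one exchange per period. Then move all tokens toward their destinations, one cell per period.

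After $k$ periods of the second stage, a token that started this stage in column $x$ with destination $y$ is at the median of $x-k$, $y$ and $x+k$. The median increases strictly when all three arguments do, so tokens with different destinations never meet. The required move is thus a function of the cell and the time, and it can be imposed through $B^I$.

*Permitted moves.* Each program step $\ell$ becomes a block of periods, whose timing does not depend on the intruder's cell or choice. An intruder in $(2z,0)$ first waits for $L+2$ periods, during which the frigate can reach any cell of the lane. The intruder then chooses $b\in\{0,1\}$, as follows.

- If the intruder owns the step, it goes to $(2z-b,0)$.
- If the agent owns the step, the intruder enters column $2z$ of $A_b$ and stays there for $2w+1$ periods. It spends one more period in column $2z-b$ of $A_b$, and then moves to $(2z-b,0)$.

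A forced transfer takes $(2z-b,0)$ to $(2\delta_\ell(z,b),0)$ and ends the block.

After block $m$, a transfer takes the intruder to $(1,0)$ if the program's payoff is 1, and to $(2,0)$ otherwise. It waits there for $L+2$ periods. In the next period, an intruder from $(1,0)$ must be in $(1,1)$, while an intruder in $(2,0)$ stays. In both cases it then moves to $(1,0)$ and finally to the target. In cells that it cannot occupy at a given time, only waiting is permitted. Thus $T=O(m)$, and waiting periods can be added at the start.

*Proof that $V\le v_O$.* Turn a pure open strategy $\tau$ into a rule. At the intruder's steps, the rule follows $\tau$. At the agent's steps, it enters the zone farther from the frigate, taking $A_0$ in case of a tie. For every route $s$, these zone choices define a bit sequence $a(s)$ that does not depend on $\tau$.

Each of these visits to a zone lasts $4w+4$ time steps, so the frigate cannot arrive in time. Detection is possible only during the final visit to $(1,1)$. The total rate is therefore at most the program's payoff under $(a(s),\tau)$. Drawing $\tau$ from an optimal mixed strategy gives $V\le v_O$.

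*Proof that $V\ge v_O$.* Turn an agent's sequence $a$ into a route. At each of the intruder's steps, the frigate waits in $(L,0)$. At an agent's step $\ell$, it waits in column 0 of the row of $A_{1-a_\ell}$ until the end of the intruder's first period in a zone. It then spends one period in each cell of $A_{1-a_\ell}$. After block $m$, it goes to $(1,1)$ and stays there.

Any rule $\sigma$ defines an open strategy $\tau$, namely the choices that it makes at the intruder's steps when the frigate is in $(L,0)$. If the intruder ever enters the zone being searched, the total rate is at least 1. Otherwise its path follows the program under $(a,\tau)$, and the total rate equals the program's payoff. In both cases the rate is at least that payoff. Drawing $a$ from an optimal mixed strategy gives $V\ge v_O$. ∎

The proof is unchanged if the intruder observes $s_{t+1}$ in place of $s_t$. It also shows that replacing $f$ by $\varphi(f)$, with $\varphi$ nondecreasing and $\varphi(0)=0$, gives the value $\varphi(1)v_O$. Our lower bounds therefore carry over from detection rates to detection probabilities. If detection in the frigate's own cell is certain, the optimal detection probability in these instances is exactly $V$.

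## 4. Results

### 4.1 Computing the value

**Theorem 1.** *For every sufficiently large fixed $L$, deciding whether $V\ge3/4$ on $G_L$ is EXP-complete. Moreover, there is a constant $c>0$ such that no deterministic algorithm distinguishes*

$$
V\ge 3/4\qquad\text{from}\qquad V\le 3/4-2^{-T}
$$

*in time $O(2^{cT})$.*

We use the following result of Goldwasser et al. [12]. Every language in P has a public-coin interactive proof whose verifier runs in polynomial time and logarithmic space. On words in the language, some prover is accepted with probability at least $2/3$. On other words, every prover is accepted with probability at most $1/3$.

*Proof.* Membership in EXP follows from Proposition 1.

Let $K$ be the set of triples consisting of a deterministic Turing machine, a word and a binary number $k$, such that the machine accepts the word within $k$ steps. This language is EXP-complete and is decidable in time $2^{O(n)}$ on inputs of length $n$. Every language decidable in time $2^{O(n)}$ reduces to $K$ with a linear increase in length. By the time hierarchy theorem [16], there is a $c_0>0$ such that $K$ is not decidable in time $O(2^{c_0n})$. It thus suffices to reduce $K$ to the stated gap problem in polynomial time, with $T=O(n)$.

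*The verifier.* Padding the inputs of $K$ to length $2^{O(n)}$ gives a language in P. Apply the result of [12], and store the position of the input head in binary. We obtain a fixed one-tape verifier for $K$ that uses $O(n)$ cells and halts within $2^{O(n)}$ steps. Each step may use a prover's bit $a$, chosen with knowledge of the past, and a fresh uniform bit $r$.

Write configurations as words in $\Gamma^\lambda$, with the machine's state marked on the scanned cell. Here $\lambda=O(n)$, and $\Gamma$ is a fixed alphabet whose size is a power of two. Symbol $i$ of the next configuration $F(u,a,r)$ depends only on $u_{i-1},u_i,u_{i+1},a,r$, with fixed boundary symbols at the ends. Extend this local rule arbitrarily, so that $F$ is defined for all words $u$.

We may assume that the machine halts on the first cell and that halted configurations do not change. Call a word *accepting* if its first symbol carries the accepting state. Let $u^0$ be the initial configuration on input $\omega$, and let $H=2^{O(n)}$ be a power of two larger than the running time. Put $X=\{0,\dots,H-1\}\times\Gamma^\lambda$. For $x=(\theta,u)\in X$, define

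$$
x^+=\begin{cases}(\theta+1,F(u,a,r))&\text{if }\theta<H-1,\\(0,u^0)&\text{if }\theta=H-1.\end{cases}
$$

*The blind game.* The agent chooses $x$ and $a$, and chance chooses $r$. The intruder chooses one of the following tests.

- The *balance test* at $y\in X$ has payoff $\mathbf 1[x=y]-\mathbf 1[x^+=y]$.
- The *acceptance test* has payoff 0 if $\theta<H-1$. If $\theta=H-1$, it has payoff $1$ for accepting $u$ and $-1$ otherwise.

The balance tests express the usual flow constraints for a Markov decision process [17].

This game is described by a program of constant width and length $O(n)$. The program first reads $a$, $r$ and the type of test. It then reads the counters of $x$ and $y$ in alternating binary digits, starting with the least significant. Finally, it reads their two words in alternating symbols. To evaluate the tests, it needs only a carry, the last three symbols of each word, and a constant number of flags. The word $u^0$ is built into the maps $\delta_\ell$.

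*The case $\omega\in K$.* The agent privately simulates a run with an optimal prover. It chooses $\theta$ uniformly and submits $\theta$, together with the configuration and the prover's bit at that time. Then $x$ and $x^+$ have the same distribution, so every balance test has expectation 0. The acceptance test has expectation at least $1/(3H)$. Hence $v_B\ge0$.

*The case $\omega\notin K$.* Suppose that a mixed strategy guarantees $-\eta$, where $\eta\ge0$, and put $\Delta=\eta|X|$. For any $\psi:X\to[0,1]$, summing the balance tests with weights $\psi(y)$ gives

$$
\mathbb E[\psi(x)-\psi(x^+)]\ge-\Delta. \tag{2}
$$

Let $\beta=\Pr[\theta=H-1]$ and $\alpha=\Pr[\theta=H-1\text{ and }u\text{ is accepting}]$. Taking $\psi(\theta,u)=\theta/H$ in (2) gives

$$
\beta-1/H\ge-\Delta. \tag{3}
$$

Let $W(\theta,u)$ be the largest probability with which a prover, starting from $u$, obtains an accepting word after $H-1-\theta$ steps. If $\theta<H-1$, then $W(x)\ge\mathbb E_r W(x^+)$ for either value of $a$. If $\theta=H-1$, then $W(x)$ indicates acceptance and $W(x^+)\le1/3$. Taking $\psi=1-W$ in (2) therefore gives

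$$
\alpha-\beta/3\le\mathbb E[W(x)-W(x^+)]\le\Delta.
$$

The acceptance test gives $2\alpha-\beta\ge-\eta\ge-\Delta$. Consequently,

$$
\beta/3=2(\alpha-\beta/3)-(2\alpha-\beta)\le3\Delta.
$$

Together with (3), this yields $1/H\le10\Delta$. Hence $v_B\le-1/(10H|X|)$.

*The instance.* Apply Lemma 1 with $P=1$, and then Lemmas 2 and 3. The width remains bounded by an absolute constant, so any sufficiently large fixed $L$ can be used, and $T=O(n)$. We have $V\ge3/4$ if $\omega\in K$, and $V\le3/4-1/(40H|X|)$ otherwise. Since $H|X|=2^{O(n)}$, we can increase the horizon until $2^T\ge40H|X|$ while keeping $T=O(n)$. ∎

On $G_L$ there are $|S|=2^{\Theta(T)}$ routes. Proposition 1 and Theorem 1 thus say that time polynomial in $|S|$ is sufficient, and that a positive power of $|S|$ is necessary. This holds even if only the value is required.

### 4.2 Approximating the value

Theorem 1 concerns high precision. We now show that a rough estimate is also hard to obtain.

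**Theorem 2.** *For every sufficiently large fixed $L$, the following holds for all $\varepsilon\in(0,1/2)$. It is NP-hard to distinguish $V\ge1-\varepsilon$ from $V\le\varepsilon$ on $G_L$. Unless P = NP, there is also no polynomial-time algorithm that, on every instance with $V\ge1-\varepsilon$, returns a list of routes and probabilities guaranteeing more than $\varepsilon$.*

The difficulty is that a program of constant width cannot remember which part of a formula is being checked. We let the intruder name this part twice. The agent checks that the two names agree by using a shorter name, which the intruder checks with a still shorter one. This resembles proof composition [13].

*Proof.* By the PCP theorem [13, 14], there is a $\gamma\in(0,1)$ for which the following problem is NP-hard. Given a formula with three literals per clause, distinguish the case in which it is satisfiable from the case in which every assignment falsifies at least a fraction $\gamma$ of the clauses. Call an assignment that falsifies such a fraction *bad*. Number the literal occurrences $1,\dots,n_1$. By repeating all clauses, we may assume that $n_1$ is large.

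*Codes.* For $n\ge2$, let $n^*$ be the least power of two that is at least $8\ln n$. There are $n$ binary words of length $n^*$, any two of which differ in at least a quarter of their positions. Indeed, by Hoeffding's inequality, a Hamming ball of radius $n^*/4$ contains at most a fraction $e^{-n^*/8}\le1/n$ of all words. Greedy selection therefore succeeds, in time polynomial in $n$.

Put $n_2=n_1^*$ and $n_3=n_2^*=O(\log\log n_1)$. Let $E_1$ and $E_2$ be such codes with $n_1$ and $n_2$ words, respectively.

*Selections.* A player can select $j\in\{1,\dots,n\}$ without the program storing $j$. The program runs through $n$ consecutive slots, each starting with a bit from that player. The first slot in which this bit is 1 is *active*; if there is none, the last slot is active. The remaining steps of inactive slots are ignored. Three states suffice to track this. Within the active slot, the maps $\delta_\ell$ can depend on $j$, because they depend on $\ell$.

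A *pass* consists of three nested selections. The intruder selects an occurrence $j_1\le n_1$. Within each slot of that selection, the agent selects $j_2\le n_2$. Within each slot of the second selection, the intruder selects $j_3\le n_3$. When all three slots are active, the program stores:

- the bit $\alpha$ in position $j_2$ of the word $E_1(j_1)$;
- the bit $\beta$ in position $j_3$ of the word $E_2(j_2)$;
- two independent coins $\xi,\zeta\in\{0,1\}$, each with mean $j_3/n_3$.

A pure strategy may prescribe different inner selections in different outer slots. The analysis below allows for this.

*The blind game.* The program makes two passes. We use primes for the second.

In the first pass, the occurrences are grouped by variable. Before each group, the agent supplies a truth value for that variable, which is kept until the group ends. The program stores $e=1$ if occurrence $j_1$ is false under this value, and $e=0$ otherwise.

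In the second pass, the occurrences keep their numbers but are grouped by clause. Before each group, the agent designates one of its three occurrences. The program stores $e'=1$ if $j_1'$ is designated, and $e'=0$ otherwise. The payoff is

$$
g=-ee'+4\cdot\mathbf 1[\alpha\ne\alpha']-16\cdot\mathbf 1[\beta\ne\beta']+16n_3^2(\xi-\xi')(\zeta-\zeta'). \tag{4}
$$

This program has constant width and polynomial length, and $|g|\le P:=32n_3^2$. Given the bits of both players, the last term of (4) has expectation $16(j_3-j_3')^2$.

Suppose that the formula is satisfiable. The agent uses a satisfying assignment and designates only true occurrences. It draws one uniform number and uses it for $j_2$ and $j_2'$ in every slot. Fix a pure strategy of the intruder, which fixes $j_1$ and $j_1'$.

- If $j_1=j_1'$, the first two terms of (4) vanish. Otherwise $\Pr[\alpha\ne\alpha']\ge1/4$, so their sum has nonnegative expectation.
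- Given $j_2$, both $j_3$ and $j_3'$ are fixed. If they are equal, the last two terms have expectation 0. Otherwise their sum has expectation at least $-16+16=0$.

Hence $v_B\ge0$.

Now let the intruder draw $j_1=j_1'$ and $j_3=j_3'$ uniformly and independently. Fix a pure strategy of the agent whose assignment is bad. The last term of (4) has expectation 0. Given $j_1$, both $j_2$ and $j_2'$ are fixed. If they are equal, the two middle terms vanish. Otherwise $\Pr[\beta\ne\beta'\mid j_1]\ge1/4$, so their sum has expectation at most $4-4=0$. Finally, the designated occurrence of each falsified clause is false, so $\mathbb E[ee']\ge\gamma/3$. The expected payoff is therefore at most $-\gamma/3$.

Apply Lemmas 1 and 2, and put $\mu=\gamma/(12P)<1/4$. We obtain a simple program $\Pi'$ of constant width, with $v_O(\Pi')\ge3/4$ if the formula is satisfiable. For any formula, the proofs of these lemmas turn the intruder's strategy above into one that holds every agent's sequence with a bad assignment to at most $3/4-\mu$.

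*Amplification.* We use the standard AND–OR construction [18]. Put $r=\lceil\log_2n_1\rceil$ and $R=\lceil r(4/3)^r\rceil$. Run $R$ groups of $r$ copies of $\Pi'$ in succession, and give payoff 1 exactly when all copies in some group have payoff 1. This needs two additional flags, which change only between copies. The width remains constant and the length polynomial.

If the formula is satisfiable, let the agent play optimally and independently in each copy. Fix a pure open strategy of the intruder. Conditional on the earlier copies, the flags are fixed, so the intruder plays a pure open strategy of $\Pi'$ in the next copy. That copy has payoff 1 with conditional probability at least $3/4$. The open value is thus at least

$$
1-\bigl(1-(3/4)^r\bigr)^R\ge1-e^{-r}.
$$

Conversely, let the intruder use the strategy above independently in each copy, ignoring the flags. An agent's sequence in which all $rR$ assignments are bad obtains at most

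$$
R(3/4-\mu)^r\le2re^{-\mu r}.
$$

Since $\mu=\Omega((\log r)^{-2})$, the two bounds tend to 1 and 0. For large $n_1$, they are at least $1-\varepsilon$ and at most $\varepsilon$. Lemma 3 now proves the first claim, with $L$ independent of $\varepsilon$.

For the second claim, recall the bit sequence $a(s)$ from the proof of Lemma 3. The intruder's strategy holds to at most $\varepsilon$ every route $s$ for which all assignments in $a(s)$ are bad. A list that guarantees more than $\varepsilon$ therefore contains a route encoding an assignment that is not bad. Running the supposed algorithm for its polynomial time bound, and checking all assignments in its output, would decide the NP-hard gap problem. ∎

### 4.3 Comparison with the linear program

The LP of [1, Section 3.2] is derived from a relaxation of the intruder's problem. In this relaxation, the $x^I_{ijkt}$ are probabilities, and for each route $s$ the intruder chooses a unit flow $\tilde x^I$ subject to $\tilde x^I_{ijts}\le x^I_{ijs_tt}$. The resulting value is a lower bound on $V$. Theorems 1 and 2 concern $V$ itself, and the next example shows that the two values can be far apart. It adds one bit to the string-guessing game used in [5].

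**Example 1.** Consider the following simple program of width 8. The intruder first supplies a bit $c$, which is stored until the end and has no other effect. In each of $n$ rounds, the intruder supplies a guess and the agent then supplies a bit. The payoff is 0 if all guesses are correct, and 1 otherwise. By playing uniformly, either player can make the probability of $n$ correct guesses equal to $2^{-n}$. Lemma 3 therefore gives an instance on $G_{52}$ with $T=O(n)$ and $V=1-2^{-n}$.

In the relaxation, give probability $1/2$ to both options at each of the intruder's steps. Give probability 1 to forced moves and, at the agent's steps, to entering the farther zone. For each route $s$, send half a unit of flow along each of the two paths, with $c=0$ and $c=1$, that guess $a(s)$ correctly.

These paths use different moves when choosing $c$, and they are in different cells at every later guess. The flow is therefore feasible, and neither path is ever detected. The relaxation has value 0 for every $q$, even when all routes are available.

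## 5. Conclusions

We have shown that the two games of Laan et al. differ sharply in complexity. With one frigate on a fixed area $G_L$, the game with an announced route is solvable in polynomial time. For large $L$, the sequential game requires deterministic time exponential in the horizon, which matches enumeration up to the constant in the exponent. On the same area, it is NP-hard to tell nearly certain detection from nearly certain escape.

These are worst-case results. The constant $L$ is large, and the instances rely on a restricted lane and detailed time-dependent movement restrictions. An efficient method with a worst-case guarantee must therefore use structure beyond a bounded number of cells. Natural cases for further research are open water in which both players move freely, and an intruder that remembers its observations, for which the proof of Lemma 2 does not apply.
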